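# Peer Offloading to Shared Queues with Delayed Feedback: Optimal Exponents of the Social Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fog network, offloaded tasks build the queues that delay later tasks. We study how closely cooperating task nodes can approach the best fixed assignment when an oblivious adversary sets the environment and each node sees only the delayed outcomes of its own tasks. The nodes have no message channel, but they share a random string and may withhold a task. For first-in-first-out (FIFO) servers with a deadline and service times bounded below, we give an algorithm with expected regret $\tilde O(T^{2/3})$ over $T$ slots. With two task nodes, even a central controller cannot improve this exponent in general, whereas a single node achieves $O(\sqrt T)$. We also treat servers that carry no backlog between slots, where feedback takes $d$ slots and each extra task lowers the mean reward of its companions by at least a fraction $\gamma$. With at least two nodes and two servers, the minimax regret is then $\tilde\Theta(\min\{T,\sqrt{(d+\gamma^{-2})T}\})$. Both results allow arbitrarily long link outages. The rates are for fixed network size and queue parameters, and the hidden factor is exponential in the number of task nodes.

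## I. Introduction

Peer offloading lets a busy fog node send work to a neighbor. The sender knows neither the neighbor's load nor the choices of other senders, and it learns the latency only afterwards.

Yang et al. [1] model this as an adversarial bandit problem with delayed feedback. For several task nodes, they define regret by the total loss of all nodes and argue that the single-node analysis carries over. Against the best joint assignment, however, individual guarantees do not suffice. Suppose that only one server is useful, that it is worth $1$ to one node and $1/2$ to another, and that it serves one contender at random. Nodes with no individual regret both settle on it and earn $3/4$ per slot, while the best assignment earns $1$.

The nodes must therefore learn about each other, and the only evidence is the congestion that they cause. A node whose tasks all time out receives no such evidence, and the others cannot tell what it has missed. In addition, trying one assignment leaves a backlog that affects the next. This paper determines what these obstacles cost.

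### A. Prior Work

The closest results concern adversarial multi-player bandits, in which rewards are common to all players and a collision destroys them. Alatur et al. [2] obtained regret $\tilde O(T^{2/3})$ with collision information. Bubeck et al. [3] obtained $\tilde O(\sqrt T)$ for two players with that information, and $\tilde O(T^{1-1/(2V)})$ for $V$ players without it. Shi and Shen [4] gave bounds that depend on the length or number of outages. Recently, Gan [5] reached $\tilde O(\sqrt T)$ without collision information. That result needs no shared randomness and is polynomial in $V$, so ours does not imply it. These works do not cover node-specific rewards, useful sharing of a server, or backlog.

Node-specific rewards have been studied in stationary environments [6], also with nonzero rewards on collision [7]. Bandit learning in congestion games usually aims at an equilibrium of a fixed game [8], and learning in queueing games aims at stability under fixed rates [9], [10]. For a single learner facing memory, batching gives policy regret $O(T^{2/3})$ [11], and switching costs force this exponent [12].

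We borrow several tools:

- batching [11], and interleaving to handle delay [13];
- signalling by deliberate collisions [14], protected by common randomness as for arbitrarily varying channels [15];
- permissions that expire unless renewed, as in leases [16];
- a log-barrier update [17] with an optimistic bias as in EXP3.P [18];
- the filter rule for following price trends [19], and truncated variation [20].

### B. Contribution and Organization

All results concern expected regret against an oblivious environment. The multi-node algorithms use shared randomness and may withhold tasks.

- For FIFO queues with deadline $D$ and service times at least $\delta$, nodes without a message channel achieve $\tilde O(D^{1/3}T^{2/3}+D\sqrt T/\delta)$ in a network of fixed size. The benchmark is evaluated on the queues that it would itself create.
- With at least two nodes and two servers, $D\ge3$ and $\delta\le1/4$, the exponent $2/3$ is optimal even for a central controller. One node achieves exponent $1/2$.
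- Without backlog, we find the optimal joint dependence on $T$, $d$ and $\gamma$, up to logarithms, for a fixed network with at least two nodes and two servers. Having no message channel costs as much as an extra delay of $\gamma^{-2}$ slots.

Two ideas drive the upper bounds. First, a node that may be out of date takes part in a shrinking fraction of the slots, so that no acknowledgement is needed. Second, frequent changes of plan occur only when the cumulative reward differences swing widely, and a trend-following rule earns enough from those swings to pay for the changes.

Section II gives the model. Sections III and IV treat one and several task nodes, and Section V concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Network Model

There are $V$ task nodes, $K$ servers and $T\ge2$ slots. In every slot, node $v$ has one task and chooses $a^v\in\{0,1,\dots,K\}$, where $0$ means that the task is withheld. The vector $a$ is an *assignment*, and there are $N=(K+1)^V$ of them. The task of slot $t$ earns a reward $Y_t^v\in[0,1]$, which is one minus its normalized latency. A withheld task earns $0$.

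### B. Communication Model

The nodes cooperate, but each observes only its own rewards. They know their indices, $V$, $K$, $T$ and the model parameters below. They also share a random string that is independent of the environment. For comparison, a *central controller* sees all rewards and makes all choices.

### C. Computation Model

**Queueing model.** The parameters are an integer deadline $D\ge1$ and $\delta\in(0,1]$. The environment fixes in advance all task sizes, the time-varying speed of each server, and transmission latencies $\lambda_t^{vj}\ge0$. The only restriction is that speeds lie in some range $[0,\mu]$ and sizes are at least $\delta\mu$.

Each server is an initially empty FIFO queue. The tasks of slot $t$ join it at time $t$ in uniformly random order, and any of them still present at time $t+D$ is discarded. As in [1], transmission latency is added to the time spent at the server:
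$$Y_t^v=\Big(1-\frac{\text{time spent at server }j+\lambda_t^{vj}}{D}\Big)_+ .$$
The node knows $Y_t^v$ by time $t+D$.

**Memoryless model.** The parameters are an integer $d\ge0$ and $\gamma\in(0,1]$. The rewards of slot $t$ are revealed at the end of slot $t+d$. Their joint law is fixed in advance and depends only on $t$ and the current assignment. For $u\ne v$, the means $r_t^v(a)$ satisfy two conditions:

1. Changing $a^u$ to $0$ never lowers $r_t^v(a)$.
2. Changing $a^u$ from $0$ to $a^v$ multiplies $r_t^v(a)$ by at most $1-\gamma$.

This covers both collision rules of [1] when the backlog is treated as exogenous. Winner-takes-all with a uniform winner has $\gamma=1/V$. Random ordering has $\gamma=\delta/(VD)$, by Lemma 1 below.

### D. Problem Formulation

Let $U(\Phi)$ be the expected total reward of all nodes when policy $\Phi$ is run from the first slot. The *social regret* is
$$R(T)=\max_a U(\text{always play }a)-U(\Phi).$$

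We write $c$ for a positive absolute constant. We write $\kappa$ for a factor that is at most $(N\ln(NT))^C$ with $C$ absolute. Both may change from line to line.

## III. Single-Agent Setting

A single node never faces a longer queue at server $j$ than it would by always using $j$. Its backlog therefore causes no extra regret.

**Theorem 1.** *In the queueing model with $V=1$, using $D$ copies of EXP3 in rotation gives $R(T)\le\sqrt{2DTK\ln K}$.*

*Proof.* See Appendix A.

## IV. Multi-Agent Setting

From now on, $V\ge2$.

### A. Problem Formulation

Appendix C reduces both models to the following game. There, a node "objects" by sending its tasks to a server in a shared random pattern, and a listener correlates its own rewards with that pattern.

**Definition 1.** A *round game* has $T$ rounds and parameters $H\ge1$ and $d\ge0$. In each round the nodes choose an assignment $a$, except that one node may instead *object* at a server. At the end of round $t+d$, node $v$ observes a reward $Y_t^v\in[0,1]$ and a real *score* $X_t^v$. The joint law of these observations is fixed in advance and depends only on $t$ and the choices in round $t$.

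Let $r_t^v(a)$ be the mean reward when nobody objects, which is zero if $a^v=0$. Let $m_t^v$ be its maximum over assignments in which only $v$ offloads. We require:

- **(G1)** Changing $a^u$ to $0$ never lowers $r_t^v(a)$ for $v\ne u$. The mean reward of $v$ is also at most $m_t^v$ when another node objects.
- **(G2)** If another node objects at server $a^v$, then $\mathbb E e^{X_t^v}\le1$. If nobody objects, then $\mathbb E e^{-X_t^v}\le e^{-r_t^v(a)/H}$.

Put $r_t=\sum_v r_t^v$ and $m_t=\sum_vm_t^v$. The *mass* of an interval is $m(s,t]=\sum_{s<t'\le t}m_{t'}$. "Time $s$" means the end of round $s$. For sufficiently large absolute constants $C_0$ and $C_1$, set
$$h=H+d,\qquad L=C_0\ln(NT),\qquad \kappa_0=(NL)^{C_1},\qquad I=\lceil\log_2T\rceil .$$
All random draws below come from the shared string.

### B. Keeping a Common State

A *board* is a protocol for maintaining a state. The state determines a *plan*, which is a distribution over assignments. A board is specified by an integer $\tau\ge\kappa_0h$, an initial state and a *rule*.

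At every time, each node has an $n$-bit *report*, where $n=O(NL)$. Given a state and all reports at time $s$, the rule either does nothing or *fires* and returns a new state.

**Posts.** A post is a record (depth, time, state) that a node makes privately. Its report includes its latest post. The initial state is a post of depth $0$ that everyone knows. The *current post* at time $s$ is the deepest one made by then, with ties going to the earliest and then to the lowest node index.

**Blocks and tests.** For $0\le i\le I$, the blocks of level $i$ are the intervals $(k2^i\tau,(k+1)2^i\tau]$. A *test* belongs to a block, a sender $u$ and a listener $v\neq u$. It sums the scores of $v$ over specified rounds of the block, and *passes* once the sum reaches $L$. The listener learns this $d$ rounds later, and ignores it if that is after the last round of the block.

**Reading rounds.** A round is a reading round of the board with probability
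$$\rho=8(I+1)V^2KnHL/\tau\le\kappa_0h/(4\tau)\le1/4 .$$
Draw uniformly a level, distinct nodes $u,v$, a server $j$, a bit position and a bit value. Let $s$ be the start of the current block of that level.

Node $v$ plays $j$. Node $u$ objects at $j$ if its report at time $s$ does *not* have that value in that position, and otherwise withholds. All other nodes withhold. There is one test for each block, pair $(u,v)$, position and value.

Node $v$ *reads* the block when it knows of a passed test for every other node and every position. It then recovers the reports and the current post at time $s$, and applies the rule. If the rule fires, $v$ posts the new state with depth increased by one, unless it has already made a post at least that deep.

**Working rounds.** A round is a working round with probability $\pi=\frac12-\rho$. Draw a level $i$, with probability $2^{-i-1}$ for $i<I$ and $2^{-I}$ for $i=I$. Independently draw a uniform sender $u$, server $j$ and number in $[0,1]$.

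Each node keeps a *certified time* $c^v$, initially $0$, and the post that was current then. It is *present at level $i$* if $c^v$ is at least the start of the preceding level-$i$ block. In the first block of a level, everyone is present.

A present node uses the drawn number to sample an assignment from the plan that it holds, and plays its own coordinate. Absent nodes withhold. As an exception, $u$ objects at $j$ if it made a post during the preceding level-$i$ block. If $v\ne u$ plays $j$, the round counts towards the *silence test* of $(u,v)$ in the current level-$i$ block.

**Renewal.** Node $v$ raises $c^v$ to the start of a block, if that is later, in either of two cases:

1. It reads the block.
2. It is present at that level, made no post in the preceding block, and knows that all its silence tests in this block have passed.

### C. Proposed Two-Board Algorithm

Each round goes to one of two boards by a fair coin. Set
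$$\tau_1=\lceil\sqrt{hT}\rceil,\quad \varepsilon=20\kappa_0\tau_1,\quad \zeta=\frac1{NL},\quad \Gamma=\frac{\varepsilon}{\zeta^3},\quad \eta=\frac{\varepsilon}{900N\Gamma^2}.$$
If $\tau_1<\kappa_0h$ or $\Gamma>T$, then $VT\le\kappa\sqrt{hT}$ and any policy satisfies Theorem 2 below. We exclude these cases.

Each node keeps a counter $Z^v\in\mathbb R^N$, initially zero. In a working round of board 1, a node that samples $a$ from its plan $x$ and plays $a^v$ adds $Y_t^v(\mathbf e_a-x)$, where $\mathbf e_a$ is the unit vector. Its report at time $s$ contains $Z^v_{(s-d)_+}$ rounded to integers. Let $Z_t=\sum_vZ_t^v$, and let $\hat Z_s$ be the sum of the reported counters.

**Board 1 (learning).** This board uses $\tau_1$. Its state is a plan $x$ and a vector $z$, initially uniform and zero. The rule fires if $\|\hat Z_s-z\|_\infty\ge4\Gamma$. It then computes
$$w=\eta\,\Pi_x\Big(\frac{\hat Z_s-z}{\pi_1}+4\varepsilon\mathbf 1\Big),\qquad x(a)\leftarrow x(a)(1+w(a)),\qquad z\leftarrow\hat Z_s,\tag{1}$$
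where $\Pi_x$ is the orthogonal projection onto $x^\perp$. Finally, it replaces $x$ by a fixed representative of the plans that have the same values of $\lfloor4\ln x(a)/(\eta\varepsilon)\rfloor$.

**Board 2 (trend following).** At the start, draw a uniform assignment $a^\circ$. Independently draw a width $G\in(0,\Gamma]$ with density $\Gamma^{-1}\ln(\Gamma/G)$. Put
$$g=\zeta^2G,\qquad\tau_2=\lfloor\tau_1G/\Gamma\rfloor .$$
If $\tau_2<\kappa_0h$, the board is *off*, and everyone withholds in its rounds.

Otherwise it uses $\tau_2$, and its reports also contain the latest posts on board 1. Its state consists of a copy of a board-1 post with plan $x$, a center $y$ and a sign $\sigma$. Initially the copy has depth $0$ and $y=\sigma=0$. Its plan is the distribution
$$x'=x+\sigma\,x(a^\circ)(\mathbf e_{a^\circ}-x).\tag{2}$$
The rule fires if either of the following changes applies, and makes each one that does:

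- *Move.* If $|\hat Z_s(a^\circ)-y|\ge G+g$, set $\sigma\leftarrow\operatorname{sign}(\hat Z_s(a^\circ)-y)$ and then $y\leftarrow\hat Z_s(a^\circ)-\sigma G$.
- *Refresh.* If the current post of board 1 at time $s$ is deeper than the copy, copy it.

A working round of board 2 also draws a second, independent level with the same law. A node that is absent on board 1 at that level withholds, unless it is due to object.

Posted plans of board 1 have entries at least $4^{-T}/N$, because $\|w\|_\infty\le1/2$ (Lemma 4). The center $y$ is described by an integer and a sign. Hence $n=O(NL)$ bits suffice. Out-of-range data, which can arise only outside the good event of Lemma 2, are ignored.

### D. Performance Analysis

**Theorem 2.** *In every round game, the two-board algorithm has $R(T)\le\kappa\sqrt{(H+d)T}$.*

*Proof.* See Appendix B.

Each change of plan on board 1 costs $O(N\varepsilon)$, and there may be many changes. The proof shows that board 2 earns $\Omega(\Gamma/N)$ per change on average over $(G,a^\circ)$, which covers this cost.

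**Theorem 3 (queueing model).** *Let $V\ge2$ and $D\le T$.*

*(a) The nodes have a policy that, in every environment, satisfies*
$$R(T)\le\kappa\big(D^{1/3}T^{2/3}+D\sqrt T/\delta\big).$$

*(b) If $K\ge2$, $D\ge3$, $\delta\le1/4$ and $T$ exceeds an absolute constant, every central controller has $R(T)\ge cT^{2/3}/(D\ln T)$ in some environment.*

**Theorem 4 (memoryless model).** *Let $V,K\ge2$. The minimax regret $R^*(T)$ of the nodes, over all environments with parameters $d$ and $\gamma$, satisfies*
$$c\min\Big\{T,\ \sqrt{(d+1)T}+\frac{\sqrt T}{V\gamma}\Big\}\le R^*(T)\le\kappa\min\Big\{T,\ \sqrt{(d+\gamma^{-2})T}\Big\}.$$

*Proof.* The upper bounds are proved in Appendix C and the lower bounds in Appendix D.

In the memoryless model, a central controller achieves $\kappa\sqrt{(d+1)T}$ by interleaving copies of EXP3 over the $N$ assignments. The term $\sqrt T/\gamma$ is therefore a true price of decentralization. With backlog, the corresponding term is of lower order in $T$.

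## V. Conclusions

For a fixed network of FIFO servers with deadlines and service times bounded below, a second task node can raise the regret exponent from $1/2$ to $2/3$. Cooperating nodes with a shared random string and the option to withhold attain $2/3$ from their own latencies alone. Without backlog they attain $1/2$, with the optimal dependence on $d$ and $\gamma$ up to logarithms.

The algorithm establishes these rates but is not practical as it stands. Its guarantee holds only in expectation, and $\kappa$ is exponential in $V$. We leave open the optimal dependence on $V$, $K$ and $D$, and whether the shared string is needed.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *In the queueing model:*

*(i) Deleting tasks, while keeping the order of the rest, never lowers the reward of a remaining task.*

*(ii) Fix the history before slot $t$ and the choices of all nodes except $u$, with $a^v=j$. If $u$ sends to $j$ instead of withholding, the mean of $Y_t^v$ is multiplied by at most $1-\delta/(VD)$.*

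*Proof.* Let $F(s,b)$ be the first time at which the server, starting at time $s$, has done $b$ units of work. If its $k$th task has arrival time $t_k$ and size $b_k$, that task leaves at time
$$o_k=\min\{t_k+D,\ F(\max\{o_{k-1},t_k\},b_k)\}.$$
This is nondecreasing in $o_{k-1}$ and is at least $o_{k-1}$. Induction gives (i).

For (ii), the task of $u$ comes first among the arrivals of its slot with probability at least $1/V$, independently of the order of the others. Suppose that it does, and that $v$ still earns a positive reward. Then all tasks of that slot ahead of $v$ were completed, since they share its deadline. The extra work delays $v$ by at least $\delta$. Thus a reward $Y$ becomes at most $(Y-\delta/D)_+\le(1-\delta/D)Y$. In every other order, (i) applies. ∎

Let $Y_t(j)$ be the reward that a task sent to $j$ in slot $t$ would earn in the actual run. It is determined before the choice in slot $t$. By Lemma 1(i), it is at least the reward in slot $t$ of always playing $j$.

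Each copy of EXP3 receives its feedback before its next turn. Over $T'$ turns, its expected regret against any fixed arm is at most $\sqrt{2T'K\ln K}$, even when rewards depend on past play [21, Thm. 3.1]. Summing over the $D$ copies and applying Cauchy–Schwarz proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Write $\mathbb E_t$ for expectation given $(G,a^\circ)$ and all rounds before $t$.

### 1) Concentration

For a given test, let $q_t$ be $\mathbb E_t$ of the listener's reward times the indicator that round $t$ counts towards the test. Whether the sender objects in that test is fixed at the start of its block.

**Lemma 2.** *Given any $(G,a^\circ)$, the following hold with probability at least $1-(NT)^{-5}$.*

*(i) No test whose sender objects passes. Every other test has passed once $\sum q_t\ge4HL$.*

*(ii) For all $s<t$, $\|Z_t-Z_s\|_\infty\le2m(s,t]+VL$.*

*(iii) For all $s<t$, $Z_t-Z_s$ differs from the sum of its conditional mean increments by at most $6V\sqrt{TL}$ in each coordinate.*

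*Proof.* Let $S_t$ be the running sum of a test. If the sender objects, $e^{S_t}$ is a supermartingale by (G2). Otherwise $\exp(-S_t+\sum_{t'\le t}q_{t'}/(2H))$ is one, by (G2) and the bound $e^{-x}\le1-x/2$ on $[0,1]$. Each of these ever reaches $e^L$ with probability at most $e^{-L}$. This gives (i).

Each coordinate of $Z_t-Z_{t-1}$ is bounded in absolute value by the total reward $Y\le V$ of the non-objecting nodes. By (G1), $\mathbb E_te^{Y/V}\le e^{2m_t/V}$, so Markov's inequality gives (ii). Azuma's inequality gives (iii).

There are polynomially many events in $N$, $T$ and $L$, and each fails with probability at most $2e^{-L}$. A union bound completes the proof. ∎

Call this the *good event*. The pathwise statements below are made on it. Statements about $\mathbb E_t$ require only that no test has passed wrongly before round $t$. All quantities that we average are at most $\kappa T^2$ in absolute value, so the complement contributes at most $\kappa$.

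### 2) Guarantees of a board

On the good event, every report is read correctly. A node's posts have increasing depths, so the latest posts of all nodes determine the current post. A renewal by silence tests occurs only if nobody posted in the preceding block. Hence each node does hold the post that was current at time $c^v$.

Let $t_e$ be the time of the first post of depth $e$. Let $s_e$ be the start of the block from which the current post at time $t_e$ was computed. Then $t_{e-1}\le s_e<t_e$, and state $e$ results from applying the rule to state $e-1$ and the reports at time $s_e$. *Epoch $e$* is the interval $(t_e,t_{e+1}]$, and the last epoch ends at $T$.

Call level $i$ *clean* in round $t$ if no post has been made in the preceding level-$i$ block or so far in the current one. In a working round at a clean level, nobody objects and all present nodes hold the current plan. Define:

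- $\nu_t$, the probability that the drawn level is not clean;
- $\alpha_t^v$, the probability that $v$ is absent at the drawn level;
- $p_t^v$, the mean reward of $v$ in a working round if everyone were present on this board, held its current plan and did not object.

On board 2, the withholding caused by board 1 is included in the definition of $p_t^v$. The *waste* is
$$\omega_t=V\nu_t+\sum_v\alpha_t^vp_t^v .$$
By (G1), a working round has mean total reward at least $\sum_vp_t^v-\omega_t$.

**Lemma 3.** *Let $\Delta=(4I+7)V\tau$.*

*(a) For every $e\ge1$, $m(s_e,t_e]\le\Delta$.*

*(b) If the current depth at time $t$ is $e$, there is $s\in[t_e,t]$ with $m(s,t]\le\Delta$ such that either $s=t_e$ or the rule does not fire at $s$.*

*(c) In every epoch $J$, $\sum_{t\in J}\omega_t\le\kappa_0(\tau+h|J|/\tau)$.*

*Proof.* Every reading test for a correct bit value has $q_t\ge4HLm_t^v/\tau$. Since $\tau\ge d+1$, Lemma 2(i) gives the following fact.

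(∗) The sum of $m_t^v$ from the start of a block until $v$ reads it, or until its end if $v$ never does, is at most $\tau+1+d\le2\tau$.

(a) Nobody reads the block that produced state $e$ before time $t_e$, since a post of depth at least $e$ would then exist earlier. By (∗), $m(s_e,t_e]\le2V\tau$.

(b) If $m(t_e,t]\le\Delta$, take $s=t_e$. Otherwise some final part $(s',t]$ of this interval has mass in $(\Delta-V,\Delta]$. It is a union of at most $2(I+1)$ blocks and two pieces shorter than $\tau$. One of these blocks has mass above $2V\tau$, so some node reads it by (∗). The rule does not fire at its start, because the depth is still $e$ at time $t$.

(c) A post made strictly between $t_e$ and $t_{e+1}$ has depth at most $e$. It therefore comes from a block that starts before $t_e$ and contains round $t_e+1$. There are at most $V(I+1)$ such posts.

Call a block *quiet* if it lies inside $J$ and neither it nor its predecessor contains a post. At each level, only $O(VI)$ blocks meet $J$ without being quiet. Each contributes at most $2^{-i}2^i\tau=\tau$ to $\sum\nu_t$, and quiet blocks contribute nothing.

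Now fix $v$. Presence at one level implies presence at all higher levels, and everyone is present at level $I$. If $\alpha_t^v>0$, let $i\ge1$ be the lowest level at which $v$ is present. Charge $p_t^v$ to the current level-$i$ block $Q$. In such a round $c^v$ is earlier than the start of $Q$, since otherwise $v$ would be present at level $i-1$. In particular, $v$ has not read $Q$. As $p_t^v\le m_t^v$, (∗) bounds the total charge to $Q$ by $2\tau$.

If $Q$ is quiet, (G1) shows that every silence test of $v$ in $Q$ has
$$q_t\ge\tfrac14\,2^{-i-1}\,p_t^v/(VK)$$
in each charged round. Thus $v$ renews before the charge exceeds $2^{i+5}VKHL+d+1$. Level $i$ has at most $|J|/(2^i\tau)$ quiet blocks. Summing over levels and nodes proves (c). ∎

Delay and rounding give $\|\hat Z_s-Z_s\|_\infty\le V(d+1)$. Together with Lemma 2(ii), this shows that, for $s\le t$,
$$m(s,t]\le\Delta\ \Longrightarrow\ \|Z_t-Z_s\|_\infty\le\kappa_0\tau\ \text{ and }\ \|Z_t-\hat Z_s\|_\infty\le\kappa_0\tau .\tag{3}$$

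### 3) The learning board

Let $E$ be the final depth of board 1, and let $x_t$ be its current plan during round $t$. Let $\tilde r_t(a)$ be the mean total reward of $a$ when the nodes absent on board 1 at a random level withhold. Define
$$f_t(a)=x_t(a)\big(\tilde r_t(a)-\langle x_t,\tilde r_t\rangle\big).$$
Then $\sum_af_t(a)=0$. With superscripts marking the board, we have
$$\|\mathbb E_t[Z_t-Z_{t-1}]-\pi_1f_t\|_\infty\le\omega_t^{(1)},\qquad r_t(a)-\tilde r_t(a)\le\frac{\omega_t^{(1)}}{x_t(a)} .\tag{4}$$
The first bound holds because only unclean levels contribute to the difference, for a total of at most $2V\pi_1\nu_t$. The second follows from (G1), which gives $r_t(a)-\tilde r_t(a)\le\sum_v\alpha_t^vr_t^v(a)$.

Define the truncated variation
$$\psi_a(\theta)=\max_{0\le u_0<\dots<u_k\le T}\ \sum_{i=1}^k\big(|Z_{u_i}(a)-Z_{u_{i-1}}(a)|-2\theta\big)_+ .$$
It is nonincreasing in $\theta\ge 0$ and lies in $[0,VT]$.

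**Lemma 4.** *We have $\sum_a\psi_a(\Gamma)\ge\Gamma E$. Moreover, for every assignment $a$,*
$$\sum_t\big(r_t(a)-\langle x_t,\tilde r_t\rangle\big)\le\kappa\sqrt{hT}+6N\varepsilon E .$$

*Proof.* Let $z_e$ be the vector in state $e$. By Lemma 3(a) and (3), $\|Z_{t_e}-z_e\|_\infty\le\kappa_0\tau_1$. Hence some coordinate of $Z$ changes by at least $3\Gamma$ between $t_e$ and $t_{e+1}$ for each $e<E$. This proves the first claim.

By Lemma 3(b) and (3), $\|Z_t-z_e\|_\infty\le4\Gamma+2\kappa_0\tau_1$ while the depth is $e$. Every application of (1) therefore has
$$\|\hat Z_s-z\|_\infty\le5\Gamma,\qquad\|w\|_2\le21\eta\sqrt N\,\Gamma\le\tfrac12,\qquad2\|w\|_2^2\le\eta\varepsilon .$$
For the analysis, end the last epoch with one more update, using $z_{E+1}=Z_T$.

Fix an epoch $J=(t_e,t_{e+1}]$ with plan $x$. Its waste is at most $2\kappa_0\tau_1$, because $\tau_1^2\ge hT$. Put $f=\sum_{t\in J}f_t$ and $\hat f=(z_{e+1}-z_e)/\pi_1$. By (4) and Lemma 2(iii),
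$$\|f-\hat f\|_\infty\le4\big(4\kappa_0\tau_1+6V\sqrt{TL}\big)\le\varepsilon .$$
Let $\xi=\mathbf e_a/x(a)-\mathbf 1$. Then $\xi\perp x$ and $\langle\xi,f\rangle=f(a)/x(a)$. Using (4) and then (1),
$$\begin{aligned}\sum_{t\in J}\big(r_t(a)-\langle x,\tilde r_t\rangle\big)&\le\langle\xi,\hat f\rangle+\frac{2\varepsilon}{x(a)}+N\varepsilon\\&=\frac{\langle\xi,w\rangle}{\eta}-\frac{2\varepsilon}{x(a)}+5N\varepsilon .\end{aligned}\tag{5}$$

Consider the potential $\phi_a(x)=1/x(a)+\sum_{a'}\ln x(a')$. For $|w|\le1/2$, we have $(1+w)^{-1}\le1-w+2w^2$ and $\ln(1+w)\le w$. So the step (1) increases $\phi_a$ by at most $-\langle\xi,w\rangle+\eta\varepsilon/x(a)$. Rounding changes each logarithm by at most $\eta\varepsilon/4$, and adds at most $\eta\varepsilon/x(a)+N\eta\varepsilon$.

Thus (5) is at most $6N\varepsilon$ plus the decrease of $\phi_a/\eta$. If $\bar x$ is the plan after the extra update, summing over epochs gives
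$$\sum_t\big(r_t(a)-\langle x_t,\tilde r_t\rangle\big)\le\frac{N-\phi_a(\bar x)}{\eta}+6N\varepsilon(E+1).\tag{6}$$

It remains to bound $\phi_a(\bar x)$ from below. Let $b=\max_a1/\bar x(a)$, and apply (6) to a maximizer. The left side is at least $-VT$. Also $E\le T$, $\eta\le1$ and $\eta\varepsilon\le1$. Hence $b-N\ln b=O(NT)$, so $\ln b=O(L)$. It follows that $\phi_a(\bar x)\ge-N\ln b\ge-O(NL)$ for every $a$. Since $1/\eta=900N\varepsilon/\zeta^6\le\kappa\sqrt{hT}$, (6) proves the lemma. ∎

### 4) The trend-following board

Suppose that board 2 is on. Note that $\kappa_0\tau_2\le\zeta g\le\varepsilon$.

Let $y_t$ and $\sigma_t$ be its center and sign at time $t$, and write $Z_t^\circ=Z_t(a^\circ)$. Put
$$A=\sum_t|y_t-y_{t-1}|,\qquad W=\sum_t\sigma_{t-1}(Z^\circ_t-Z^\circ_{t-1}).$$
Call a round *stale* if the copy in the current post of board 2 is not the current post of board 1. Finally, for every $G$, define
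$$\beta=\frac{1+7\zeta^2}{\zeta(1-\zeta)},\qquad P(G)=(1+\beta-\zeta)\,\psi_{a^\circ}\big((1+3\zeta^2)G\big)-\beta\,\psi_{a^\circ}\big((1-\zeta)G\big).$$

**Lemma 5.** *Board 2 has at most $E+A/g+1$ epochs, and the stale rounds have total mass at most $\varepsilon E$. Moreover,*
$$W-\zeta A\ge P(G)-\beta\Gamma .$$

*Proof.* Each change of state either deepens the copy or moves $y$ by at least $g$. This bounds the number of epochs.

Suppose that board 1 reaches depth $e$ at time $t_e$. The second subsequent change on board 2 uses reports from after $t_e$. So the copy has depth below $e$ in at most two epochs that extend past $t_e$. In such an epoch, the rule fires at every time $s\ge t_e$. By Lemma 3(b), the part of the epoch after $t_e$ has mass at most $\Delta+V$. Since $2(\Delta+V)\le\kappa_0\tau_2$, the bound on stale rounds follows.

Every new center is within $G+g$ of the reported value from which it was computed. Lemma 3(a), Lemma 3(b) and (3) therefore give
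$$|Z^\circ_t-y_t|\le G+3g\quad\text{for all }t.\tag{7}$$
It follows that a move at time $t$ shifts $y$ in direction $\sigma_t$ by at most $4g$. By Lemma 3(a) and (3), it also leaves
$$\sigma_t(Z^\circ_t-y_t)\ge G-g.\tag{8}$$

Split the moves into $M$ maximal runs of equal sign. Let $A_k$ be the distance that $y$ travels in run $k$. The sign of that run is held from its first move until the first move of the next run, or until $T$. At these two times, $Z^\circ$ is within $G+7g$ of the value of $y$ before and after the run, respectively. Hence
$$W\ge A-2M(G+7g).\tag{9}$$

By (8), $Z^\circ$ changes by at least $A_k+2(G-g)$ between the last moves of runs $k-1$ and $k$. From time $0$ to the last move of the first run, it changes by at least $A_1+G-g$. Therefore
$$\psi_{a^\circ}\big((1-\zeta)G\big)\ge A+2M\zeta(1-\zeta)G-G .$$
Using this to eliminate $M$ from (9), we get
$$W\ge(1+\beta)A-\beta\,\psi_{a^\circ}\big((1-\zeta)G\big)-\beta G .$$
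Finally, (7) and the triangle inequality give $A\ge\psi_{a^\circ}(G+3g)$. ∎

For a given width, $P(G)$ may be very negative. The density of $G$ is chosen so that losses at one width are offset by gains at nearby widths.

**Lemma 6.** *For every fixed path $Z$ and every $a^\circ$,*
$$\mathbb E_GP(G)\ge\tfrac14\psi_{a^\circ}(\Gamma)-VT/\Gamma .$$

*Proof.* Write $\ln_+=\max\{\ln,0\}$, and put
$$k_1=1+3\zeta^2,\quad k_2=1-\zeta,\quad b_1=(1+\beta-\zeta)/k_1,\quad b_2=\beta/k_2 .$$
A change of variables gives
$$\mathbb E_GP(G)=\frac1\Gamma\int_0^\infty\psi_{a^\circ}(\theta)\Big[b_1\ln_+\frac{k_1\Gamma}{\theta}-b_2\ln_+\frac{k_2\Gamma}{\theta}\Big]d\theta .$$
We have $b_1\ge1/\zeta$ and $\ln(k_1/k_2)\ge\zeta$. Also $b_2-b_1=6\zeta+O(\zeta^2)\le7\zeta$.

The bracket is nonnegative for $\theta>k_2\Gamma$. For smaller $\theta$, it equals
$$b_1\ln\frac{k_1}{k_2}-(b_2-b_1)\ln\frac{k_2\Gamma}\theta\ \ge\ 1-7\zeta\ln\frac\Gamma\theta .$$
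Since $\Gamma\le T$, we have $7\zeta\ln\Gamma\le1/2$. The bracket is therefore at least $1/2$ on $[1,k_2\Gamma]$, an interval of length at least $\Gamma/2$. On $(0,1)$, it is at least $-\ln(1/\theta)$, whose integral is $-1$. The claim follows because $\psi_{a^\circ}$ is nonincreasing and at most $VT$. ∎

### 5) Completing the proof

Suppose first that board 2 is on. A working round of board 1 has mean total reward at least $\langle x_t,\tilde r_t\rangle-\omega_t^{(1)}$.

A working round of board 2 has mean total reward at least $\langle x_t',\tilde r_t\rangle-\omega_t^{(2)}$. The same $\tilde r_t$ appears here because nodes absent on board 1 withhold. In a round that is not stale, (2) gives
$$\langle x_t',\tilde r_t\rangle=\langle x_t,\tilde r_t\rangle+\sigma_{t-1}f_t(a^\circ).$$
In a stale round the two sides differ by at most $m_t$, since both lie in $[0,m_t]$.

Weight the two bounds by $\pi_1$ and $\pi_2$, and use (4). The conditional mean reward of round $t$ is then at least
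$$\langle x_t,\tilde r_t\rangle+\mathbb E_t\big[\sigma_{t-1}(Z^\circ_t-Z^\circ_{t-1})\big]-2V(\rho_1+\rho_2)-2\omega^{(1)}_t-\omega^{(2)}_t-m_t\mathbb 1\{\text{stale}\}.$$
By Lemmas 3(c) and 5,
$$\sum_t\omega_t^{(1)}\le\varepsilon(E+1),\qquad\sum_t\omega_t^{(2)}\le\varepsilon(E+1)+\zeta A+\kappa_0hT/\tau_2 .$$

When board 2 is off, the regret is at most $VT$, and $P(G)\le\kappa T$. Combining the two cases with Lemmas 4 and 5 gives
$$R(T)\le\kappa\sqrt{hT}+\kappa T\Pr(\text{off})+\kappa\,\mathbb E\Big[\frac{hT}{\tau_2};\ \text{on}\Big]+\mathbb E\big[10N\varepsilon E-P(G)\big].\tag{10}$$

We have $\Pr(G\le q\Gamma)=q(1+\ln(1/q))$ for $0<q\le1$, so $\Pr(\text{off})\le\kappa\sqrt{h/T}$.

When the board is on, $G/\Gamma\ge1/T$ and $\tau_2\ge\tau_1G/(2\Gamma)$. Hence
$$\mathbb E\Big[\frac{hT}{\tau_2};\ \text{on}\Big]\le\frac{2hT}{\tau_1}\int_{1/T}^1\frac{\ln(1/q)}q\,dq\le\sqrt{hT}\,\ln^2T .$$

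Board 1 uses only its own rounds, and the law of a round does not depend on earlier play. Thus the path $Z$ is independent of $(G,a^\circ)$. Lemmas 6 and 4 give
$$\mathbb EP(G)\ge\frac{1}{4N}\,\mathbb E\sum_a\psi_a(\Gamma)-\frac{VT}\Gamma\ge\frac{\Gamma}{4N}\,\mathbb E[E]-\kappa\sqrt{hT}.$$
Finally, $\Gamma/(4N)=N^2L^3\varepsilon/4\ge10N\varepsilon$. Every term of (10) is therefore at most $\kappa\sqrt{hT}$. ∎

## Appendix C: Upper Bounds in Theorems 3 and 4

We build a round from $B$ *active* slots, during which each node keeps its choice. Its reward for the round is its average over these slots.

- In the memoryless model, take $B=1$.
- In the queueing model, put $\gamma=\delta/(VD)$, and follow the active slots by $D$ slots in which everyone withholds. All queues are then empty and all feedback has arrived, so the round game has delay $0$.

Each active slot $s$ has a fresh shared fair sign $\chi_s$. To object at $j$, a node sends its task to $j$ if $\chi_s=1$ and withholds otherwise. The score of node $v$ is
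$$X=\tfrac12\sum_sX_s,\qquad X_s=\tfrac\gamma8\big(\chi_s+\tfrac\gamma4\big)Y_s^v .$$
Condition (G1) follows from the memoryless assumptions or from Lemma 1(i). We verify (G2).

In both models, $Y_s^v$ is unaffected by later slots. Let $\bar Y_s$ be its mean given the earlier slots. We have $|X_s|\le1$ and $X_s^2\le\frac{25}{1024}\gamma^2Y_s^v$. We use $e^x\le1+x+x^2$ for $|x|\le1$.

Suppose that another node objects at the server of $v$. By the second memoryless assumption or Lemma 1(ii), $\chi_sY_s^v$ has conditional mean at most $-\gamma\bar Y_s/2$. So $X_s$ has conditional mean at most $-\gamma^2\bar Y_s/32$, and $e^{X_s}$ has conditional mean at most $1$. Hence $\mathbb Ee^{2X}\le1$, which implies $\mathbb Ee^X\le1$.

If nobody objects, $\chi_s$ is independent of $Y_s^v$ given the earlier slots. The conditional mean of $e^{-X_s}$ is then at most
$$1-\tfrac7{1024}\gamma^2\bar Y_s\le e^{-\bar Y_s/H_0},\qquad H_0=150/\gamma^2 .$$
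Let $S=\sum_s\bar Y_s\in[0,B]$. Then $\mathbb Ee^{-2X+S/H_0}\le1$, and $\mathbb ES/B$ is the mean reward $r$ of the round. Cauchy–Schwarz and convexity give
$$\big(\mathbb Ee^{-X}\big)^2\le\mathbb Ee^{-S/H_0}\le1-r\big(1-e^{-B/H_0}\big)\le\exp\Big(-\frac{rB}{B+H_0}\Big).$$
Thus (G2) holds with $H=2(1+H_0/B)$.

For $B=1$, Theorem 2 and the trivial bound $R(T)\le VT$ give the upper bound in Theorem 4.

In the queueing model, Lemma 1(i) shows that a fixed assignment earns no more in the active slots without the pauses than with them. The pauses and an incomplete last round cost at most $V(DT/B+B+D)$. There are at most $T/B$ rounds, so Theorem 2 gives
$$R(T)\le\kappa\sqrt{(B+H_0)T}+V(DT/B+B+D).$$
Taking $B=\lceil D^{2/3}T^{1/3}\rceil$ proves Theorem 3(a). ∎

## Appendix D: Lower Bounds in Theorems 3 and 4

### 1) Proof of Theorem 3(b)

We use the following theorem of Dekel et al. [12]. For all large $n$ and every randomized two-armed bandit player with choices $j_1,\dots,j_n$, there are fixed losses $\ell_k(j)\in[0,1]$ such that
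$$\mathbb E\Big[\sum_k\ell_k(j_k)+\sum_{k\ge2}\mathbb 1\{j_k\ne j_{k-1}\}\Big]-\min_j\sum_k\ell_k(j)\ge\frac{c\,n^{2/3}}{\ln n}.\tag{11}$$

Let $n=\lfloor T/2\rfloor$ and let all speeds be $1$. For $k\le n$, node 1 has a *large* task of size $3/2$ in slot $2k-1$, and node 2 has one in slot $2k$. On server $j\in\{1,2\}$, their transmission latencies are $\ell_k(j)/2$ and $0$, respectively. All other tasks have size $1/4$. All other transmission latencies are $D$, which forces reward zero.

Define the *deficit* of a large task with reward $Y$ as $2D(1-Y)-3$. Fixing node 1 at server $j$ and node 2 at server $3-j$, with the rest withholding, makes no large task wait. Its total deficit is $\sum_k\ell_k(j)$.

Now take any controller. Call a large task *lost* if it is not sent to server 1 or 2. Its deficit is then $2D-3\ge3$. Any other large task has deficit at least $\ell_k(j)$ for node 1, and at least $0$ for node 2. These bounds rise by $1$ if the large task of the previous slot used the same server, because the task then waits at least $1/2$.

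Let $j_k$ be the server of the $k$th large task of node 1. If that task is lost, set $j_k=j_{k-1}$, with $j_0=1$. All feedback of the controller can be simulated from the values $\ell_k(j_k)$, so this defines a bandit player.

If $k\ge2$ and $j_k\ne j_{k-1}$, at least one of the following occurs:

1. The large task of slot $2k-3$ is lost.
2. The large task of slot $2k-2$ is lost.
3. The large task of slot $2k-2$ shares a server with that of slot $2k-3$ or $2k-1$.

Each case supplies one unit of deficit beyond $\sum_k\ell_k(j_k)$, and no unit is used for two switches. Hence $2D\,R(T)$ is at least the left side of (11). ∎

### 2) Lower bound in Theorem 4

**Delay.** We follow [13]. Let only node 1 earn rewards, and only when it is alone at server 1 or 2. In each interval of $d+1$ slots, one of these servers, chosen by an independent fair coin, pays $1$ and the other pays $0$. No feedback about an interval arrives in time to be used in it. Any policy therefore earns at most $T/2$ in expectation. By Khintchine's inequality, the better server earns at least $T/2+c\min\{T,\sqrt{(d+1)T}\}$ in expectation. This also proves the whole lower bound when $V\gamma>1/2$.

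**Weak congestion.** Suppose that $\gamma'=V\gamma\le1/2$, and put
$$p=\min\{1/2,\ 1/(\gamma'\sqrt T)\}.$$
Consider two environments, indexed by $\theta\in\{0,1\}$, in which only server 1 pays. Node 1 earns $\theta$ when it is alone there, and $0$ otherwise. Node 2 earns a Bernoulli reward of mean $p(1-\gamma)^k$ when it has $k$ companions there. Other nodes earn nothing. Both environments satisfy the assumptions of the memoryless model.

Let $n_\theta$ be the expected number of slots that node 2 spends at server 1. The two regrets satisfy
$$R_0\ge p(T-n_0),\qquad R_1\ge n_1/2 .$$
If $n_1>pT/32$, then $R_1\ge pT/64$. So assume $n_1\le pT/32$.

Consider the record of node 2, which consists of the shared string, its private randomness and its rewards. Given its earlier record, each of its rewards at server 1 is Bernoulli with mean in $[(1-\gamma')p,\,p]$ in both environments. The relative entropy between two such laws is at most
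$$\frac{(\gamma'p)^2}{(p/2)(1/2)}=4\gamma'^2p .$$
By the chain rule, the relative entropy of the record under $\theta=1$ with respect to $\theta=0$ is at most $4\gamma'^2p\,n_1\le1/8$. Pinsker's inequality gives $n_0\le n_1+T/4\le T/2$, so $R_0\ge pT/2$.

In both cases, one environment has regret at least $c\min\{T,\sqrt T/(V\gamma)\}$. Together with the delay bound, this proves the theorem. ∎

## References

[1] M. Yang, H. Zhu, H. Qian, Y. Koucheryavy, K. Samouylov, and H. Wang, "Peer offloading with delayed feedback in fog networks," arXiv:2011.11835, 2020.

[2] P. Alatur, K. Y. Levy, and A. Krause, "Multi-player bandits: The adversarial case," *J. Mach. Learn. Res.*, 2020.

[3] S. Bubeck, Y. Li, Y. Peres, and M. Sellke, "Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without," in *Proc. COLT*, 2020.

[4] C. Shi and C. Shen, "On no-sensing adversarial multi-player multi-armed bandits with collision communications," arXiv:2011.01090, 2020.

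[5] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[6] I. Bistritz and A. Leshem, "Distributed multi-player bandits: A game of thrones approach," in *Proc. NeurIPS*, 2018.

[7] A. Magesh and V. V. Veeravalli, "Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions," arXiv:1910.09089, 2019.

[8] Q. Cui, Z. Xiong, M. Fazel, and S. S. Du, "Learning in congestion games with bandit feedback," arXiv:2206.01880, 2022.

[9] J. Gaitonde and É. Tardos, "Stability and learning in strategic queuing systems," arXiv:2003.07009, 2020.

[10] F. Sentenac, E. Boursier, and V. Perchet, "Decentralized learning in online queuing systems," arXiv:2106.04228, 2021.

[11] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *Proc. ICML*, 2012.

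[12] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *Proc. STOC*, 2014.

[13] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

[14] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[15] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacities of certain channel classes under random coding," *Ann. Math. Statist.*, 1960.

[16] C. Gray and D. Cheriton, "Leases: An efficient fault-tolerant mechanism for distributed file cache consistency," in *Proc. SOSP*, 1989.

[17] C.-Y. Wei and H. Luo, "More adaptive algorithms for adversarial bandits," in *Proc. COLT*, 2018.

[18] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

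[19] S. S. Alexander, "Price movements in speculative markets: Trends or random walks," *Industrial Management Review*, 1961.

[20] R. M. Łochowski, "On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions," *Colloq. Math.*, 2013.

[21] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Found. Trends Mach. Learn.*, 2012.
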